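\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the recovery guarantees for\\ low-dose Poisson and Bernoulli phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dirksen, Krahmer, R\"omer, and Salanevich showed that the spectral method recovers an object from Poisson or Bernoulli observations of Gaussian phaseless measurements, however low the radiation dose. We give a short, self-contained proof of their theorem. One scalar Taylor estimate, averaged over the unit ball, replaces all symmetrization arguments and random matrix inequalities and covers both noise models. The proof has explicit constants and removes a logarithmic factor. It also shows that, at low dose, the sampling complexity grows like the inverse of the dose rather than its inverse square, up to a logarithm in the Poisson case.
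\end{abstract}

\noindent\textbf{Keywords:} phase retrieval, spectral method, low dose, Poisson noise, one-bit measurements

\section{Introduction}

The photons or electrons that form the image of a biological specimen also destroy it \cite{glaeser}. Such specimens are therefore imaged with few particles, and the detector returns small random counts that carry no phase information. One would like to know how many of these counts are needed to reconstruct the specimen at a given dose.

We work in the setting of Dirksen, Krahmer, R\"omer, and Salanevich \cite{dkrs}. The object is a nonzero vector $x\in\R^n$, and the known number $\alpha:=\|x\|_2^2$ represents the dose. The data are independent pairs $(a_i,y_i)$, $i\in[m]$, with $a_i\sim\mathcal N(0,I_n)$. Given $a_i$, a detector that counts particles returns
\begin{equation}\label{P}
y_i\sim \mathrm{Poisson}\bigl(\langle a_i,x\rangle^2\bigr), \tag{P}
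\end{equation}
while one that only reports whether a particle has arrived returns
\begin{equation}\label{B}
y_i\sim \mathrm{Bernoulli}\bigl(1-\exp(-\langle a_i,x\rangle^2)\bigr). \tag{B}
\end{equation}

The main theorem of \cite{dkrs} bounds the error of the spectral method in both models for every $\alpha>0$. This note proves it from one Gaussian integral and elementary inequalities, chiefly those of Jensen, Cauchy--Schwarz, and Markov. No concentration or perturbation theorem is invoked. Section~\ref{sec:formulation} recalls the method and the theorem and compares our argument with earlier ones. Section~\ref{sec:guarantees} contains the complete proof.

\section{Problem formulation}\label{sec:formulation}

The estimator $x_0$ is any maximizer of $z^\T Yz$ subject to $\|z\|_2^2=\alpha$, where
\[
Y:=\frac1m\sum_{i=1}^m y_i\,a_ia_i^\T .
\]
In other words, $x_0$ is a rescaled leading eigenvector of $Y$, as in the spectral method of \cite{njs,cls}. The data do not determine the sign of $x$, so the error is measured by $\dist(x_0,x):=\min\{\|x_0-x\|_2,\|x_0+x\|_2\}$.

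For $m\ge n\log(n)$, Theorem~5 of \cite{dkrs} states that
\begin{equation}\label{eq:dkrs}
\frac{\dist(x_0,x)^2}{\|x\|_2^2}\le 2C_\beta\sqrt{\log(n)}\sqrt{\frac nm}\cdot
\begin{cases}
(1+\hat C_\beta/\alpha)\log(m) & \text{in model \eqref{P}},\\[3pt]
(2\alpha+1)^{3/2}/\alpha & \text{in model \eqref{B}}.
\end{cases}
\end{equation}
The failure probability is at most $n^{-\beta}+me^{-c_\beta n}+m^{-\beta}$ in the first case and $n^{-\beta}+me^{-c_\beta n}$ in the second. We prove this for every $\beta>0$, with constants depending only on $\beta$. Related results include guarantees for a truncated spectral method at high dose \cite{chencandes}, exact asymptotics for bounded weights \cite{luli}, and minimax optimal rates for Huber-type estimators in the complex Poisson model \cite{hln}.

As in \cite{cls,dkrs}, we compute $\E[Y]$, bound the operator norm $\|Y-\E[Y]\|$, and compare eigenvectors. The difficulty lies in the second step. In \cite{dkrs}, it involves two symmetrization inequalities, the non-commutative Khintchine inequality, Bernstein's inequality, a bound on the largest singular value of a Gaussian matrix, a passage from moments to tails, and a variance computation for each model.

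For bounded weights $y_i$, one could instead quote a bound for sub-Gaussian sample covariance matrices \cite{vershynin,zhivotovskiy}. This does not cover \eqref{P}, where $y_i\langle a_i,x\rangle^2$ has no finite exponential moment. There are two familiar remedies for unbounded weights. One conditions on the weights, controls their maximum and several empirical moments, and treats the directions parallel and orthogonal to $x$ separately; see, e.g., \cite{cls,sqw,lwl}. The other truncates the weights, as is done for noiseless data in \cite{mcrae}; this changes the mean, so a bias has to be estimated as well. Both are usually completed by Bernstein's inequality and a net.

We avoid these steps by means of the pointwise inequality \eqref{eq:key} below. Its left-hand side is an exponential that is set to zero when the count is large. Its right-hand side is integrable, and its linear term contains the \emph{untruncated} count. The resulting bound is thus centered at $\E[Y]$ itself, with no bias and no splitting of $Y$ into blocks.

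The ingredients have well-known precedents. Running an exponential moment argument on the event that no summand is large goes back to Fuk and Nagaev \cite{fuknagaev}, and the positivity of $1+s+s^2/2$ underlies Catoni's mean estimator \cite{catoni}. Lemma~\ref{l:average} is the averaging device in Zhivotovskiy's proof of \cite[Proposition~2]{zhivotovskiy}, written without relative entropy. The decomposition in Lemma~\ref{l:expectation} is standard, see \cite{luli}, and \eqref{eq:perturbation} is the variational proof of the Davis--Kahan bound for one eigenvector, cf.\ \cite{vulei}. Our contribution is to combine them, through \eqref{eq:key}, into one elementary argument for both models.

\section{Recovery guarantees}\label{sec:guarantees}

Throughout, $\beta>0$ is fixed and $m\ge n\ge2$. We write $(a,y)$ for a copy of $(a_1,y_1)$ and put $u:=x/\|x\|_2$ and $g:=\langle a,u\rangle$. Then $g\sim\mathcal N(0,1)$ and $\langle a,x\rangle^2=\alpha g^2$. Rescaling the variable of integration gives
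\begin{equation}\label{eq:gauss}
\E\bigl[g^{2k}e^{sg^2}\bigr]=(1-2s)^{-k-\frac12}\,\E\bigl[g^{2k}\bigr],\qquad s<\tfrac12,\quad k=0,1,2,\dots,
\end{equation}
and we recall that $\E[g^4]=3$ and $\E[g^8]=105$.

We begin by replacing the supremum in the operator norm with an average.

\begin{lemma}\label{l:average}
Let $z,w$ be independent and uniformly distributed in the Euclidean unit ball of $\R^n$. Then every $M\in\R^{n\times n}$ satisfies
\[
\exp\bigl(\|M\|/4\bigr)\le 4^n\,\E_{z,w}\exp\bigl(z^\T Mw\bigr).
\]
\end{lemma}

\begin{proof}
Choose unit vectors $p,q$ with $p^\T Mq=\|M\|$. The balls of radius $1/2$ around $p/2$ and $q/2$ lie in the unit ball. With probability $4^{-n}$, the vector $z$ falls into the first and $w$ into the second. Conditionally on this event, $z$ and $w$ are independent with means $p/2$ and $q/2$, so $z^\T Mw$ has mean $\|M\|/4$. Restrict the expectation to this event and apply Jensen's inequality.
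\end{proof}

The next two lemmas contain all that we need to know about the noise models.

\begin{lemma}\label{l:expectation}
We have $\E[Y]=\E[y]\,I_n+\gamma\,uu^\T$, where $\gamma=2\alpha$ in model \eqref{P} and $\gamma=2\alpha(2\alpha+1)^{-3/2}$ in model \eqref{B}.
\end{lemma}

\begin{proof}
The vector $a-gu$ is centered, has covariance $I_n-uu^\T$, and is independent of $(g,y)$. Hence $\E[Y]=\E[yg^2]\,uu^\T+\E[y]\,(I_n-uu^\T)$, which has the stated form with $\gamma=\E[y(g^2-1)]$. In model \eqref{P}, this equals $\alpha\,\E[g^4-g^2]=2\alpha$. In model \eqref{B}, by \eqref{eq:gauss}, it equals
\[
\E\bigl[(1-g^2)e^{-\alpha g^2}\bigr]=(2\alpha+1)^{-1/2}-(2\alpha+1)^{-3/2}=2\alpha(2\alpha+1)^{-3/2}.\qedhere
\]
\end{proof}

We measure the typical and the maximal size of the observations by
\[
\sigma:=\bigl\|\E[y^2\mid a]\bigr\|_{L^2}^{1/2}
\qquad\text{and}\qquad
\tau:=\begin{cases}(\beta+2)(4\alpha+1)\log(m)&\text{in model \eqref{P}},\\ 1&\text{in model \eqref{B}},\end{cases}
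\]
and let $E$ be the event that $y_i\le\tau$ for all $i\in[m]$.

\begin{lemma}\label{l:size}
In model \eqref{P}, $\sigma^2\le3\alpha(4\alpha+1)$ and $\Prob(E)\ge1-m^{-\beta}$. In model \eqref{B}, $\sigma^2\le\min\{1,2\alpha\}$ and $\Prob(E)=1$. In particular, $\sigma\le\tau$ in both models.
\end{lemma}

\begin{proof}
In model \eqref{B}, use $y\le1$ and $\E[y^2\mid a]\le\min\{1,\alpha g^2\}$. In model \eqref{P}, $\E[y^2\mid a]=\alpha g^2+\alpha^2g^4$ has $L^2$-norm at most $\sqrt3\,\alpha+\sqrt{105}\,\alpha^2\le3\alpha(4\alpha+1)$, so $\sigma\le 4\alpha+1\le\tau$. For $\rho:=1+\frac1{4\alpha}$, the Poisson generating function gives
\[
\E[\rho^{y}]=\E\bigl[e^{(\rho-1)\alpha g^2}\bigr]=\E\bigl[e^{g^2/4}\bigr]=\sqrt2 .
\]
Since $\log(\rho)\ge1-\frac1\rho=\frac1{4\alpha+1}$, Markov's inequality and a union bound yield $\Prob(E^c)\le\sqrt2\,m\rho^{-\tau}\le\sqrt2\,m^{-\beta-1}\le m^{-\beta}$.
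\end{proof}

We can now bound the deviation of $Y$ from its mean in both models at once.

\begin{lemma}\label{l:deviation}
Let $r:=(\beta+2)n/m$. With probability at least $\Prob(E)-e^{-\beta n}$,
\[
\|Y-\E[Y]\|\le40\,\sigma\sqrt r+32\,\tau r .
\]
\end{lemma}

\begin{proof}
Put $Z:=Y-\E[Y]$. Fix $0<t\le1/(8\tau)$ and vectors $z,w$ in the unit ball, and let $\xi:=\langle a,z\rangle\langle a,w\rangle$. Then
\begin{equation}\label{eq:key}
\one_{\{y\le\tau\}}\,e^{ty\xi}\le1+ty\xi+\tfrac12t^2y^2\xi^2e^{|\xi|/8}.
\end{equation}
Indeed, set $s:=ty\xi$. If $y\le\tau$, then $|s|\le|\xi|/8$ and \eqref{eq:key} follows from Taylor's bound $e^s\le1+s+\frac12s^2e^{|s|}$. If $y>\tau$, the left-hand side vanishes and the right-hand side is at least $1+s+\frac12s^2>0$.

We have $|\xi|\le\frac12\langle a,z\rangle^2+\frac12\langle a,w\rangle^2$, and both inner products are centered Gaussians of variance at most one. As $s\mapsto s^4e^{s/4}$ is increasing and convex on $[0,\infty)$, \eqref{eq:gauss} gives
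\[
\E\bigl[\xi^4e^{|\xi|/4}\bigr]\le\E\bigl[g^8e^{g^2/4}\bigr]=105\cdot2^{9/2}\le50^2 .
\]
Conditioning on $a$ and using the Cauchy--Schwarz inequality, we get $\E[y^2\xi^2e^{|\xi|/8}]\le50\sigma^2$. Taking expectations in \eqref{eq:key} and using $1+s\le e^s$ therefore leads to
\[
\E\bigl[\one_{\{y\le\tau\}}\,e^{ty\xi}\bigr]\le\exp\bigl(t\,z^\T\E[Y]w+25t^2\sigma^2\bigr).
\]
Multiplying this over the $m$ independent pairs $(a_i,y_i)$, we find
\[
\E\bigl[\one_E\exp\bigl(tm\,z^\T Zw\bigr)\bigr]\le\exp\bigl(25mt^2\sigma^2\bigr).
\]
Now average over $z$ and $w$. By Fubini's theorem and Lemma~\ref{l:average} with $M=tmZ$,
\[
\E\bigl[\one_E\exp\bigl(tm\|Z\|/4\bigr)\bigr]\le4^n\exp\bigl(25mt^2\sigma^2\bigr).
\]
By Markov's inequality, the probability that $E$ occurs and $\|Z\|>4r/t+100t\sigma^2$ is at most $4^ne^{-mr}\le e^{-\beta n}$. The choice $1/t=8\tau+5\sigma/\sqrt r$ gives the claim.
\end{proof}

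It remains to pass from the matrix to its leading eigenvector.

\begin{theorem}\label{thm:main}
Let $\beta>0$, $m\ge n\ge2$, and $C_\beta:=576(\beta+2)^2$. In the Poisson model \eqref{P}, with probability at least $1-e^{-\beta n}-m^{-\beta}$,
\[
\frac{\dist(x_0,x)^2}{\|x\|_2^2}\le C_\beta\Bigl(1+\frac1\alpha\Bigr)\log(m)\sqrt{\frac nm}.
\]
In the Bernoulli model \eqref{B}, with probability at least $1-e^{-\beta n}$,
\[
\frac{\dist(x_0,x)^2}{\|x\|_2^2}\le C_\beta\,\frac{(2\alpha+1)^{3/2}}{\alpha}\sqrt{\frac nm}.
\]
\end{theorem}

\begin{proof}
Let $Z:=Y-\E[Y]$ and $v:=\pm x_0/\sqrt\alpha$, with the sign chosen so that $\langle u,v\rangle\ge0$. The relative error $d:=\dist(x_0,x)/\|x\|_2=\|v-u\|_2$ satisfies $d^2/2=1-\langle u,v\rangle\le1-\langle u,v\rangle^2$. By Lemma~\ref{l:expectation} and the inequality $u^\T Yu\le v^\T Yv$,
\begin{equation}\label{eq:perturbation}
\frac{\gamma d^2}2\le\gamma\bigl(1-\langle u,v\rangle^2\bigr)=u^\T\E[Y]u-v^\T\E[Y]v\le v^\T Zv-u^\T Zu .
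\end{equation}
The right-hand side is at most $2\|Z\|$. Since $\sigma\le\tau$ and $\max\{\sqrt r,r\}\le(\beta+2)\sqrt{n/m}$, on the event of Lemma~\ref{l:deviation} we have
\[
d^2\le\frac{4\|Z\|}\gamma\le288(\beta+2)\,\frac\tau\gamma\sqrt{\frac nm}.
\]
Inserting the values of $\tau$ and $\gamma$, and the bound on $\Prob(E)$ from Lemma~\ref{l:size}, proves both statements.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem~5]{dkrs}. Indeed, for $n\ge2$, an integer $m\ge n\log(n)$ satisfies $m\ge n$, and we have $2\sqrt{\log(n)}\ge1$ and $e^{-\beta n}\le n^{-\beta}$. Hence \eqref{eq:dkrs} holds with the required probabilities, with the above $C_\beta$, with $\hat C_\beta=1$, and with any $c_\beta>0$. For $n=1$, we have $x_0=\pm x$ and there is nothing to prove.

\begin{remark}
The same proof gives a faster rate. The right-hand side of \eqref{eq:perturbation} equals $(v-u)^\T Z(v+u)$ and is thus at most $2d\|Z\|$. On the event used in Theorem~\ref{thm:main}, it follows that
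\[
d\le\frac{4\|Z\|}{\gamma}\le160\,\frac\sigma\gamma\sqrt r+128\,\frac\tau\gamma\,r .
\]
Put $\kappa_P:=1+1/\alpha$ and $\kappa_B:=(2\alpha+1)^2/\alpha$. In model \eqref{P}, Lemmas~\ref{l:expectation} and~\ref{l:size} give $\sigma^2/\gamma^2\le3\kappa_P$ and $\tau/\gamma\le2(\beta+2)\kappa_P\log(m)$. In model \eqref{B}, both ratios are at most $\kappa_B$, because $\min\{1,2\alpha\}\le4\alpha/(2\alpha+1)$. Up to factors depending only on $\beta$, the relative error $d$ is therefore at most
\[
\sqrt{\frac{\kappa_Pn}m}+\frac{\kappa_Pn\log(m)}m\quad\text{in model \eqref{P}},
\qquad\quad
\sqrt{\frac{\kappa_Bn}m}+\frac{\kappa_Bn}m\quad\text{in model \eqref{B}}.
\]
A prescribed constant relative error is thus reached as soon as
\[
\frac m{\log(m)}\ge C\,n\Bigl(1+\frac1\alpha\Bigr)
\qquad\text{and}\qquad
m\ge C\,n\,\frac{(2\alpha+1)^2}\alpha,
\]
respectively, where $C$ depends only on $\beta$ and the prescribed error.
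\end{remark}

Both dose factors are of order $1/\alpha$ as $\alpha\to0$, compared with $1/\alpha^2$ in \cite{dkrs}. At low dose, it is therefore enough that the expected total number of particles, $m\alpha$, be a large multiple of $n$ in the Bernoulli model and of $n\log(m)$ in the Poisson model. In the Bernoulli model, the factor $\kappa_B$ has the right order at every fixed dose. For binary observations, Lu and Li \cite{luli} showed that the spectral estimate is asymptotically orthogonal to $x$ if $n\to\infty$ and $m/n$ tends to a positive limit below $\E[y]/\gamma^2$. As $\E[y]=1-(2\alpha+1)^{-1/2}$ lies between $\alpha/(2\alpha+1)$ and $2\alpha/(2\alpha+1)$, this threshold lies between $\kappa_B/4$ and $\kappa_B/2$.

\end{document}
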